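# SHARP LIMITS ON THE ROBUSTNESS OF DIRICHLET-TYPE BAYES ESTIMATES OF THE MEDIAN

Claude

*Autonomous unpublished manuscript*

Doss (1985a) derived Bayes estimates of the median from Dirichlet-type priors centered at a symmetric density $g$, and asked how well they withstand asymmetric contamination. We find the asymptotic breakdown point of the version with unknown scale, for a class of $g$ containing all symmetric log-concave densities. It equals $0.2427$, to four places, when $g$ is normal, and within the class it vanishes only when $g$ is uniform. The size of the outliers is unrestricted if the prior on the median is proper with a finite mean; under the flat prior it must obey an exponential bound. We then replace the Dirichlet weights by any weights for which the chance of a new value after $k$ distinct ones is positive and nonincreasing in $k$. If $g$ is normal and the estimate is asymptotically normal at $g$, its efficiency determines its breakdown point. No such prior improves on the Dirichlet in one respect without losing in the other.

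*Key words and phrases.* Bayes estimator, breakdown point, Dirichlet process priors, efficiency, estimation of the median, species sampling.

## 1. Introduction and summary

Suppose that $X_1,\dots,X_n$ is a sample from $F((x-\theta)/\sigma)$, where $F$ has median $0$ and is believed to be near a distribution with a known symmetric density $g$. Doss (1985a) expressed this belief by drawing the two halves of $F$ independently from Dirichlet priors. He showed that if $\theta$ has prior $\nu$ and the sample has no ties, then the posterior of $\theta$ has the form

$$\nu_x(d\theta)\propto L(\theta)M(\theta)\,\nu(d\theta).\tag{1.1}$$

Here $L$ is the parametric likelihood with $\sigma$ integrated out. The factor $M$ depends only on the number of observations on each side of $\theta$. When $\nu$ is flat, the mean of (1.1) is location and scale equivariant, and deleting $M$ turns it into Pitman's estimate. At the end of his Section 4, Doss asked how much efficiency the estimate keeps, and how much protection $M$ gives against asymmetric contamination.

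One might expect very little protection. The ratio of the largest to the smallest value of $M$ is only about $2^n$, whereas outliers can tilt a normal likelihood by any amount. This reasoning is correct when the scale is known. When it is unknown, outliers inflate the scale, and the tilt they can produce is bounded as well. The breakdown point is the level of contamination at which the two bounds meet.

Theorem 1 identifies this level for a class of $g$ that includes the symmetric log-concave densities and the Student densities with at least one degree of freedom. For normal $g$, where Pitman's estimate is the sample mean, the breakdown point is the root in $(0,\frac12)$ of

$$2\varepsilon^{\varepsilon}(1-\varepsilon)^{3/2-\varepsilon}=1,\qquad\text{namely}\quad\varepsilon^*\approx0.2427 .\tag{1.2}$$

Breakdown is meant asymptotically, as $n\to\infty$. If $\nu$ is proper with a finite mean, the outliers may have any size. If $\nu$ is flat, a bound on their size is necessary, and Theorem 2 finds its exact exponential rate.

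It is natural to ask whether other random weights would do better than the Dirichlet weights. We allow any weights satisfying a monotonicity condition, A2 below. It holds for Dirichlet weights, for Pitman–Yor weights with positive concentration, and for every nonrandom infinite sequence of positive weights with sum $1$. Let $g$ be standard normal, and suppose that the estimate is asymptotically normal at $g$ with variance $v/n$. We prove that its breakdown point then satisfies

$$v=1+\Big(\frac\pi2-1\Big)\left(\frac{\log(1-\varepsilon^*)}{\log(1-\varepsilon^*)-\pi D(\varepsilon^*)}\right)^2,\tag{1.3}$$

where

$$D(u)=\log2+u\log u+(1-u)\log(1-u).$$

Every point of this increasing curve is attained. Thus full efficiency forces breakdown point $0$, and breakdown point $\frac12$ forces the variance of the sample median. Doss's estimate has efficiency $0.920$. For every smooth $g$ in our class its efficiency at $g$ is at least $\frac89$, and this constant is sharp. The curve (1.3) limits this family of priors, not estimators in general.

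That $M$ remains as strong as the likelihood in large samples is known from Doss (1985b), who showed that the estimates with known scale can be inconsistent, and from Hjort (1996), who treated several fixed quantiles. Diaconis and Freedman (1986) gave related inconsistency results for symmetric $F$. Huber (1984) studied the breakdown of Pitman-type estimates of location, and we follow the usual plan of comparing a criterion at a remote point and at a central one. Later work obtains robust posteriors through very heavy tails (Desgagné, 2015) or by replacing the log likelihood with a robust criterion (Hooker and Vidyashankar, 2014; Marusic, Avella Medina and Rush, 2025). Here Bayes's rule is unchanged and $g$ may be normal. Hössjer (1992) found a conflict between efficiency and breakdown for S-estimators. We know of no earlier determination of the breakdown point of (1.1).

Section 2 describes the priors. Section 3 finds the breakdown point, and Section 4 evaluates it in special cases. Section 5 treats efficiency and proves (1.3).

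## 2. Preliminaries

**2.1. The basic setup.** Write $\rho(x)=\log\{g(0)/g(x)\}$. The following condition is in force throughout.

ASSUMPTION A1. The density $g$ is even, nonincreasing on $[0,\infty)$, and finite and continuous at $0$. Also, $g(x)=O(x^{-2})$ as $x\to\infty$, and $\rho(e^t)$ is a convex function of $t$ with values in $[0,\infty]$.

This covers the log-concave and Student densities named in Section 1. Let $(-b,b)$ be the interior of the support of $g$, and set $g(\pm b)=0$ if $b<\infty$. Then $\rho$ is finite and continuous on $(-b,b)$ and infinite elsewhere. Moreover, $\rho(x)\ge2\log|x|-C$ for some constant $C$.

Let $\alpha_+$ have density $2g$ on $(0,\infty)$. Let $W_1,W_2,\dots$ be nonnegative random weights with sum at most $1$, and let $\xi_1,\xi_2,\dots$ be i.i.d. from $\alpha_+$, independently of the weights. Put

$$F_+=\sum_jW_j\delta_{\xi_j}+\Big(1-\sum_jW_j\Big)\alpha_+ .$$

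This is a species sampling prior (Pitman, 1996). Let $F_-$ be the reflection of an independent copy of $F_+$, and let $F=\frac12(F_-+F_+)$.

We give $\sigma$ the prior $d\sigma/\sigma^3$, as in formula (4.6) of Doss (1985a). The prior $\nu$ on $\theta$ is of one of two kinds. It is *flat* if it is Lebesgue measure. We call it *proper* if it is a probability measure with a positive continuous density and a finite mean.

Let $V_k$ be the probability that $k$ draws from $F_+$ are distinct, with $V_0=1$. A given pattern of signs for $n$ draws from $F$ has probability $2^{-n}$. Given a pattern with $k$ negative signs, the draws are distinct with probability $V_kV_{n-k}$, and in that event they are independent with density $2g$ on their half-lines. Hence (1.1) holds for samples without ties, with

$$L(\theta)=\int_0^\infty\tau^{n+1}\exp\Big\{-\sum_{i=1}^n\rho(\tau(x_i-\theta))\Big\}d\tau\tag{2.1}$$

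and

$$M(\theta)=M_n(nF_n(\theta)),\qquad M_n(k)=\frac{V_kV_{n-k}}{V_{\lfloor n/2\rfloor}V_{\lceil n/2\rceil}}.\tag{2.2}$$

Here $\tau=1/\sigma$, and $F_n$ is the empirical c.d.f. For $n\ge5$, the tail bound in A1 shows that $L$ is bounded and is $O(|\theta|^{-n-2})$. We may therefore define

$$\pi_x=\frac{d\nu_x}{d\nu},\qquad T_n(x)=\int\theta\,\nu_x(d\theta).$$

**2.2. The factor $M$.** The second standing condition concerns the weights.

ASSUMPTION A2. The ratios $r_k=V_{k+1}/V_k$, $k\ge0$, are positive and nonincreasing.

Since $M_n(k+1)/M_n(k)=r_k/r_{n-k-1}$, the sequence $M_n$ is log-concave. It is symmetric about $n/2$ and has maximum $1$.

We say that the weights have *index* $\kappa\in[0,\infty]$ if $r_{\lfloor tk\rfloor}/r_k\to t^{-\kappa}$ for every $t>1$. There are three basic examples.

- Doss's prior, with mass $c$ on each half, has $r_k=c/(c+k)$ and index $1$.
- Pitman–Yor weights have $r_k=(c+kd)/(c+k)$, where $c>0$ and $0<d<1$. Their index is $0$.
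- The parametric model has $W_j\equiv0$ and $M\equiv1$. Its index is $0$.

Suppose that the index exists, that $k<k'\le n/2$, and that $k/n\to u$ and $k'/n\to u'$, where $0<u<u'$. Then

$$\frac1n\log\frac{M_n(k')}{M_n(k)}=\frac1n\sum_{j=k}^{k'-1}\log\frac{r_j}{r_{n-j-1}}\to\kappa\int_u^{u'}\log\frac{1-s}{s}\,ds=\kappa\{D(u)-D(u')\}.\tag{2.3}$$

This follows from the monotonicity of $r_k$ and bounded convergence, or from Fatou's lemma if $\kappa=\infty$. The function $D$ decreases strictly on $[0,\frac12]$ from $\log2$ to $0$.

LEMMA 1. *If $\nu$ is flat and all $|x_i|\le R$, then*

$$\int_{4R}^\infty\theta\,\nu_x(d\theta)\le11R\,\nu_x((R,2R]).$$

*The corresponding bound holds on the negative half-line.*

PROOF. Let $\theta\ge4R$, $\theta'\in(R,2R]$ and $s=(\theta-R)/(3R)\ge1$. Then $|x_i-\theta|\ge s|x_i-\theta'|$ for every $i$, so a change of variable in (2.1) gives $L(\theta)\le s^{-n-2}L(\theta')$. Also, $M(\theta)=M(\theta')$. Averaging over $\theta'$ yields $\pi_x(\theta)\le s^{-3}\nu_x((R,2R])/R$. Multiply by $\theta$ and integrate. □

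## 3. The breakdown point

In this section $X_1,X_2,\dots$ are i.i.d. from an arbitrary continuous distribution, the weights have index $\kappa$, and $0<\varepsilon<\frac12$.

NOTATION.

N1. For $R\le\infty$, $\mathscr X_n(\varepsilon,R)$ is the set of samples without ties obtained by replacing at most $\varepsilon n$ of $X_1,\dots,X_n$ by real numbers of absolute value at most $R$. We put

$$B_n(\varepsilon,R)=\sup\{|T_n(x)|:x\in\mathscr X_n(\varepsilon,R)\}.$$

N2. A pair $(a,Q)$ is *feasible* if $0<a<b$ and $Q$ is a probability measure on finitely many points of $(a-b,a+b)$. For such a pair and $\lambda>0$,

$$\Phi_\varepsilon(a,Q,\lambda)=-\log\lambda-(1-\varepsilon)\rho(a)+\varepsilon\int\{\rho(\lambda y)-\rho(y-a)\}\,Q(dy).$$

N3. With the supremum taken over feasible pairs,

$$G(\varepsilon)=\max\Big\{0,\ \sup_{a,Q}\inf_{\lambda>0}\Phi_\varepsilon(a,Q,\lambda)\Big\}.$$

N4. We put $\Delta(\varepsilon)=\kappa D(\varepsilon)-G(\varepsilon)$ and

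$$\varepsilon^*=\inf\{\varepsilon\in(0,\tfrac12):\Delta(\varepsilon)<0\},$$

with $\varepsilon^*=\frac12$ if the set is empty.

Seen from far away, a contaminated sample looks like $(1-\varepsilon)\delta_0+\varepsilon Q$. The number $G(\varepsilon)$ is the most that the log likelihood can gain, per observation, when the location leaves $0$ and the scale is refitted. The number $\kappa D(\varepsilon)$ is the accompanying loss in $\log M$.

THEOREM 1. *Assume* A1 *and* A2, *and let the weights have index $\kappa$.*

(i) *Let $\kappa>0$ and $\varepsilon<\varepsilon^*$. If $\nu$ is proper, there is a constant $C$ such that*

$$\limsup_nB_n(\varepsilon,\infty)\le C\quad\text{a.s.}$$

*If $\nu$ is flat and $E\log^+|X_1|<\infty$, the same is true of $B_n(\varepsilon,e^{\gamma n})$ for some $\gamma>0$.*

(ii) *Let $\varepsilon>\varepsilon^*$, and let $\nu$ be proper or flat. For every $C$ there is a finite $R$ such that*

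$$\liminf_nB_n(\varepsilon,R)\ge C\quad\text{a.s.}$$

We begin with some elementary facts. For $0<\lambda<1$, the point $\lambda y$ is a convex combination of $y-a$ and $\lambda a/(1-\lambda)$. Since $\rho$ is nonnegative and nondecreasing in $|x|$,

$$\rho(\lambda y)\le\rho(y-a)+\rho\Big(\frac{\lambda a}{1-\lambda}\Big).\tag{3.1}$$

In particular,

$$\Phi_\varepsilon(a,Q,\tfrac12)\le\log2,\qquad\text{so that}\quad G(\varepsilon)\le\log2 .\tag{3.2}$$

The function $G$ is nondecreasing. Indeed, $\Phi$ is unchanged when $\varepsilon$ is raised to $\varepsilon'$ and $Q$ is replaced by $(\varepsilon/\varepsilon')Q+(1-\varepsilon/\varepsilon')\delta_0$.

The main step is a bound on $L$ that holds wherever the outliers lie.

LEMMA 2. *Let $0<\varepsilon<\varepsilon'<\frac12$ and $\eta>0$. There exist $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$, $\theta\ne\theta'$, and $|x_i-\theta'|\le\delta|\theta-\theta'|$ for at least $(1-\varepsilon)n$ indices, then*

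$$L(\theta)\le e^{n\{G(\varepsilon')+\eta\}}L(\theta').$$

PROOF. Fix $\varepsilon_1\in(\varepsilon,\varepsilon')$, and let $t_1=(\log2)/(1-\varepsilon_1/\varepsilon')$ and $\Lambda=e^{t_1}$. We first show that every feasible pair satisfies

$$\inf_{\lambda\le\Lambda}\Phi_{\varepsilon_1}(a,Q,\lambda)\le G(\varepsilon').\tag{3.3}$$

The function $h(t)=\int\{\rho(e^ty)-\rho(y-a)\}Q(dy)$ is convex, and

$$\phi_u(t):=\Phi_u(a,Q,e^t)=-t-\rho(a)+u\{h(t)+\rho(a)\}.$$

Let $s$ be the left derivative of $h$ at $t_1$, with $s=\infty$ if $h(t_1)=\infty$. There are three cases.

- If $s\ge1/\varepsilon_1$, then $\phi_{\varepsilon_1}$ is nondecreasing beyond $t_1$. The left side of (3.3) is then the unrestricted infimum, which is at most $G(\varepsilon_1)$.
- If $1/\varepsilon'\le s<1/\varepsilon_1$, put $u=1/s$. Then $t_1$ minimizes $\phi_u$, so $\phi_{\varepsilon_1}(t_1)\le(\varepsilon_1/u)\phi_u(t_1)\le G(\varepsilon')$.
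- If $s<1/\varepsilon'$, the slope of $\phi_{\varepsilon_1}$ to the left of $t_1$ is at most $-(1-\varepsilon_1/\varepsilon')$. By (3.2), $\phi_{\varepsilon_1}(t_1)\le0$.

This proves (3.3).

By an affine change we may take $\theta'=0$ and $\theta=1$. Put $N=n+2$ and $x_{n+1}=x_{n+2}=1$, and define

$$p(a)=\log a-\frac1N\sum_{i=1}^N\rho(a(x_i-1)),\qquad q(\tau)=\log\tau-\frac1N\sum_{i=1}^N\rho(\tau x_i).$$

Then

$$L(1)=\int_0^\infty e^{Np(a)}\frac{da}a,\qquad L(0)\ge\int_0^\infty e^{Nq(\tau)}\frac{d\tau}\tau\ge\frac1N\sup_\tau e^{Nq(\tau)}.\tag{3.4}$$

The last inequality holds because each $\rho(\tau x_i)$ is nondecreasing in $\tau$. Take $\delta\le\frac12$, and call $x_i$ *central* if $|x_i|\le\delta$. For large $n$, at least $(1-\varepsilon_1)N$ points are central. We split the integral for $L(1)$ into three parts.

*Small $a$.* Let $\lambda_0=e^{-\eta}$, and choose $a_0>0$ with $\rho(\lambda_0a_0/(1-\lambda_0))\le\eta$. By (3.1), $p(a)\le q(\lambda_0a)+2\eta$ for $a\le a_0$. This range contributes at most $e^{2N\eta}L(0)$.

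*Large $a$.* Choose $\tau_0>0$ with $\rho(2\tau_0)\le1$, and let $a\ge2\tau_0$. Applying (3.1) with $\lambda=\tau_0/a$ gives $\rho(a(x_i-1))\ge\rho(\tau_0x_i)-1$ for all $i$. For central points we have both $\rho(a(x_i-1))\ge\rho(a/2)$ and $\rho(\tau_0x_i)\le1$. Hence

$$p(a)\le q(\tau_0)+\log(a/\tau_0)+1-(1-\varepsilon_1)\rho(a/2)\le q(\tau_0)-(1-2\varepsilon_1)\log(a/a_1).$$

Here we used $\rho(x)\ge2\log|x|-C$, and $a_1>\max(a_0,2\tau_0)$ is a constant that does not depend on $\delta$. By (3.4), the range $a\ge a_1$ contributes at most $L(0)/(1-2\varepsilon_1)$.

*Intermediate $a$.* Let $a_0\le a\le a_1$ and $p(a)>-\infty$. Put $a'=(1-\delta)a$. Let $y_i=0$ for central points and $y_i=a'x_i$ for the others. Then $|y_i-a'|\le a|x_i-1|$ for all $i$. The empirical distribution of the $y_i$ has the form $(1-\varepsilon_1)\delta_0+\varepsilon_1Q$, and $(a',Q)$ is feasible.

By (3.3) there is a $\lambda\le\Lambda$ with $\Phi_{\varepsilon_1}(a',Q,\lambda)\le G(\varepsilon')+\eta$. For this $\lambda$,

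$$p(a)-q(\lambda a')\le\Phi_{\varepsilon_1}(a',Q,\lambda)-\log(1-\delta)+\rho(\Lambda a_1\delta)\le G(\varepsilon')+2\eta,$$

provided that $\delta$ is small enough. This range contributes at most $N\log(a_1/a_0)e^{N\{G(\varepsilon')+2\eta\}}L(0)$.

Since $G\ge0$, adding the three parts proves the lemma with $3\eta$ in place of $\eta$. □

LEMMA 3. *Let $\varepsilon<\varepsilon_1<\varepsilon_2<\frac12$, and let $d<\kappa D(\varepsilon_1)-G(\varepsilon_2)$ be real. There is a constant $A_1$ such that almost surely, for all large $n$,*

$$\pi_x(\theta)\le e^{-nd}\quad\text{for all }|\theta|>A_1\text{ and all }x\in\mathscr X_n(\varepsilon,\infty).$$

PROOF. Choose $u\in(\varepsilon_1,\frac12)$ and $\eta>0$ such that

$$\kappa\{D(\varepsilon_1)-D(u)\}-G(\varepsilon_2)>d+2\eta.$$

Choose $A\ge1$ with $P(|X_1|>A)<\varepsilon_1-\varepsilon$, and $\ell\in(0,1)$ with $\sup_tP(|X_1-t|\le\ell)<\frac12-u$. By the Glivenko–Cantelli theorem, the same two inequalities hold eventually for the empirical distribution of $X_1,\dots,X_n$.

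Some replacements may be packed near the median in order to narrow the peak of $M$, and we must allow for this. Let $j$ be the number of replacement values in $[-A,A]$. At most $\lfloor\varepsilon_1n\rfloor-j$ points of $x$ lie outside $[-A,A]$. In particular, a median $m$ of $x$ lies inside.

The interval $J=[m-\ell,m+\ell]\cap[-A,A]$ has length at least $\ell$ and contains at most $j+(\frac12-u)n$ points of $x$. Thus each $\theta'\in J$ has at least $un-j$ points on either side. For $|\theta|>A$ and $\theta'\in J$, log-concavity gives

$$\frac{M(\theta)}{M(\theta')}\le\frac{M_n(\lfloor\varepsilon_1n\rfloor-j)}{M_n(\lfloor un\rfloor-j)}\le\frac{M_n(\lfloor\varepsilon_1n\rfloor)}{M_n(\lfloor un\rfloor)}.\tag{3.5}$$

Take $\delta$ from Lemma 2 for $\varepsilon_1$, $\varepsilon_2$ and $\eta$, and put $A_1=A+2A/\delta$. If $|\theta|>A_1$, then Lemma 2, (3.5) and (2.3) yield

$$\pi_x(\theta)\le e^{-n(d+\eta)}\pi_x(\theta')\quad\text{for all }\theta'\in J.$$

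Integrate over $J$ with respect to $\nu$. Since $\nu(J)$ is bounded away from $0$, the lemma follows. □

We now construct contamination that attains this bound.

LEMMA 4. *Let $\kappa<\infty$, $0<\varepsilon_0<\varepsilon$, $G(\varepsilon_0)>0$ and $d>\Delta(\varepsilon_0)$. There are positive constants $A,c,K,R_0$, with $cR_0>A$, such that the following holds almost surely for all large $n$. For every finite $R\ge R_0$ there are a sample $x\in\mathscr X_n(\varepsilon,R)\cap[-R,R]^n$ and an interval $J\subset(cR,R]$ of length $cR$ such that, for all $\theta'\in J$,*

$$\frac{\pi_x(\theta)}{\pi_x(\theta')}\le\begin{cases}e^{nd},&|\theta|\le A,\\ e^{-nK},&|\theta|>A\text{ and }\theta\le cR.\end{cases}\tag{3.6}$$

PROOF. Choose $K\in(0,G(\varepsilon_0))$ with $\kappa D(\varepsilon_0)-K<d$. Choose a feasible pair and an $\eta>0$ such that

$$K_1:=\inf_\lambda\Phi_{\varepsilon_0}(a,Q,\lambda)>K+3\eta.$$

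Moving an atom $y$ of $Q$ to $\max(|y|,a)$ preserves feasibility and does not decrease $\Phi$. We may therefore assume that the atoms satisfy $y_l\ge a$. Denote their masses by $w_l$, and put

$$S=(1-\varepsilon_0)\rho(a)+\varepsilon_0\int\rho(y-a)\,Q(dy).$$

Choose $A>0$ with $P(|X_1|>A)<\varepsilon-\varepsilon_0$, and let $z=R/(2\max_ly_l)$. First move all observations outside $[-A,A]$ into that interval. Then, for each $l$, move $\lceil\varepsilon_0w_l(n+3)\rceil$ observations into $[zy_l,zy_l+1]$, keeping all values distinct. For large $n$ this changes at most $\varepsilon n$ observations.

Let $0<\delta<\frac12$ and $\theta\le\delta za$, and write $\lambda=(1-\delta)z\tau$. Counting only the remote points, we get

$$\sum_i\rho(\tau(x_i-\theta))\ge(n+3)\varepsilon_0\int\rho(\lambda y)\,Q(dy)\ge(n+3)(\log\lambda+K_1+S)^+ .$$

Substitution in (2.1) gives

$$L(\theta)\le2\{(1-\delta)ze^{K_1+S}\}^{-n-2}.\tag{3.7}$$

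Now let $\theta'\in J=((1-\delta)za,za)$. The quantity $|x_i-\theta'|/z$ is at most $a+A/z$ for points of $[-A,A]$, and at most $y_l-a+\delta a+1/z$ for points of the $l$th remote group. By the continuity of $\rho$ on $(-b,b)$, we can fix $\delta$ small and $R_0$ large so that

$$\sum_i\rho((x_i-\theta')/z)\le n(S+\eta)$$

for all large $n$ and all $R\ge R_0$. We also require $-\log(1-\delta)\le\eta$. Restricting (2.1) to $\tau\le1/z$ gives

$$L(\theta')\ge(n+2)^{-1}z^{-n-2}e^{-n(S+\eta)}.\tag{3.8}$$

By (3.7) and (3.8), $L(\theta)\le e^{-nK}L(\theta')$ for large $n$.

Define $c$ by $cR=\delta za$, and enlarge $R_0$ so that $cR_0>A$. On $(A,za)$ the factor $M$ is constant, and by (2.3) it equals $\exp\{-n\kappa D(\varepsilon_0)+o(n)\}$. It is no larger than this on $(-\infty,-A)$, and it is at most $1$ on $[-A,A]$. This proves (3.6). □

PROOF OF THEOREM 1. (i) Take $\varepsilon<\varepsilon_1<\varepsilon_2<\varepsilon^*$. Then $\kappa D(\varepsilon_1)>G(\varepsilon_2)$, so Lemma 3 applies with some $d>0$. If $\nu$ is proper,

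$$|T_n(x)|\le A_1+e^{-nd}\int|\theta|\,d\nu .$$

If $\nu$ is flat, put $R=e^{\gamma n}$. The logarithmic moment and the Borel–Cantelli lemma give $\max_{i\le n}|X_i|\le R$ eventually. By Lemmas 1 and 3, every $x\in\mathscr X_n(\varepsilon,R)$ then satisfies

$$|T_n(x)|\le A_1+15R\,\nu_x\{A_1<|\theta|\le4R\}\le A_1+15R\min(1,8Re^{-nd}).\tag{3.9}$$

It suffices to take $\gamma<d/2$.

(ii) There is an $\varepsilon_0<\varepsilon$ with $\Delta(\varepsilon_0)<0$. Hence $\kappa<\infty$, $G(\varepsilon_0)>0$, and Lemma 4 applies with some $d<0$. Fix $R\ge R_0$. Integrating (3.6) over $J$ shows that $\sup_{\theta\le cR}\pi_x(\theta)\to0$. By the finite mean of $\nu$, or by Lemma 1 in the flat case,

$$\int_{\theta\le cR}(1+|\theta|)\,\nu_x(d\theta)\to0.$$

Thus $\liminf T_n(x)\ge cR$, and $R$ is arbitrary. □

For the flat prior, the same lemmas show how large the outliers must be.

THEOREM 2. *In the setting of Theorem* 1, *let $\nu$ be flat, $\kappa<\infty$ and $E\log^+|X_1|<\infty$. Suppose that $G$ is positive and continuous at $\varepsilon$. Then for every $\gamma>0$, almost surely,*

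$$\frac1n\log^+B_n(\varepsilon,e^{\gamma n})\to\min\{\gamma,(2\gamma-\Delta(\varepsilon))^+\}.$$

*If $2\gamma<\Delta(\varepsilon)$, then $\limsup_nB_n(\varepsilon,e^{\gamma n})<\infty$ a.s.*

PROOF. Put $R=e^{\gamma n}$. By continuity, (3.9) holds for every $d<\Delta(\varepsilon)$. This gives the upper bound and the last assertion.

Again by continuity, Lemma 4 applies for every $d>\Delta(\varepsilon)$. Let $x$ be the sample it provides, and let $w=\nu_x((cR,\infty))$. Integrate (3.6) over $J$ and use Lemma 1. The set $\{\theta\le cR,\ |\theta|>A\}$ then has posterior mass $o(w)$ and first absolute moment $o(Rw)$. The interval $[-A,A]$ has mass at most $2Ae^{nd}w/(cR)$.

Since the total mass is $1$, we have $w\ge c'\min(1,Re^{-nd})$ for some $c'>0$. Finally, $T_n(x)\ge(c-o(1))Rw-A$. Let $d$ decrease to $\Delta(\varepsilon)$. □

## 4. Some remarks about the breakdown point

The number $\varepsilon^*$ depends only on $\kappa$ and on the shape of $g$. For Doss's prior it does not depend on the mass parameter.

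PROPOSITION. *Assume* A1.

(i) *If $\rho(x)$ is proportional to $|x|^q$ with $q>1$, then*

$$G(\varepsilon)=\frac{q-1}q\log\Big\{1+\Big(\frac\varepsilon{1-\varepsilon}\Big)^{1/(q-1)}\Big\}.$$

(ii) *If $\kappa=1$, then $\varepsilon^*=0$ if and only if $g$ is uniform.*

(iii) *Let $g$ be log-concave and continuous on the line. If $0<\kappa<\infty$, then $\varepsilon^*=\frac12$ if and only if $g$ is double exponential. If $g'(0)=0$ and $\kappa=0$, then $\varepsilon^*=0$.*

PROOF. (i) Rescaling $g$ does not change $G$, so take $\rho(x)=|x|^q$. Put

$$m^q=\int|y-a|^q\,dQ,\qquad S=(1-\varepsilon)a^q+\varepsilon m^q,\qquad U=\varepsilon\int|y|^q\,dQ .$$

Then $\inf_\lambda\Phi_\varepsilon=q^{-1}\{1+\log(qU)\}-S$. Its maximum over common rescalings of $a$ and $Q$ is $q^{-1}\log(U/S)$. By the inequalities of Minkowski and Hölder,

$$U\le\varepsilon(a+m)^q\le\varepsilon S\{(1-\varepsilon)^{-1/(q-1)}+\varepsilon^{-1/(q-1)}\}^{q-1}.$$

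Both are equalities for $Q=\delta_{a+m}$ and a suitable ratio $m/a$.

(ii) If $g$ is uniform, take $Q=\delta_{2a}$. Then $\inf_\lambda\Phi_\varepsilon=\log(2a/b)$. Letting $a\uparrow b$ gives $G\equiv\log2$, so $\varepsilon^*=0$.

Otherwise it suffices to show that $G(0+)<\log2$. For $0<s<b$, use (3.1) with $\lambda=s/(s+a)$ to get

$$G(0+)\le\sup_{0\le a<b}\{\log(1+a/s)-\tfrac34\rho(a)\}.$$

If $b=\infty$, the expression in braces is negative for $a$ beyond a fixed point, uniformly in $s\ge1$. The supremum therefore tends to $0$ as $s\to\infty$. If $b<\infty$, choose $a_0\in(0,b)$ with $\rho(a_0)>0$. The supremum is at most

$$\max\{\log(1+a_0/s),\ \log(1+b/s)-\tfrac34\rho(a_0)\},$$

which is less than $\log2$ for $s$ near $b$.

(iii) For the double exponential, $\Phi_\varepsilon(a,Q,1)\le-(1-2\varepsilon)\rho(a)$. Thus $G\equiv0$ and $\varepsilon^*=\frac12$.

For any other $g$, the left derivative $\psi$ of $\rho$ is not constant on $(0,b)$. The function $y\psi(y)$ tends to $0$ as $y\downarrow0$, and $y\psi(y)\ge\rho(y)\to\infty$ as $y\uparrow b$. Given $\varepsilon_0\in(0,\frac12]$, choose $0<y_1<y_2<b$ with

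$$y_1\psi(y_1)<1/\varepsilon_0<y_2\psi(y_2),\qquad\psi(y_2)>\psi(0+).$$

For $\varepsilon$ near $\varepsilon_0$ there is a law $Q_\varepsilon$ on $\{y_1,y_2\}$ with $\varepsilon\int y\psi(y)\,dQ_\varepsilon=1$. Its masses are positive and continuous in $\varepsilon$. By convexity, $\lambda=1$ minimizes $\Phi_\varepsilon(a,Q_\varepsilon,\lambda)$. Moreover,

$$\lim_{a\downarrow0}a^{-1}\Phi_\varepsilon(a,Q_\varepsilon,1)=\varepsilon\int\psi\,dQ_\varepsilon-(1-\varepsilon)\psi(0+).$$

With $\varepsilon_0=\frac12$, this limit is positive for $\varepsilon$ near $\frac12$. Since $G$ is nondecreasing and $D(\frac12)=0$, it follows that $\varepsilon^*<\frac12$. If $\psi(0+)=0$, the limit is positive at every $\varepsilon=\varepsilon_0$. Then $G>0$ on $(0,\frac12)$, which gives the last assertion. □

For normal $g$, part (i) gives

$$G(\varepsilon)=-\tfrac12\log(1-\varepsilon),\tag{4.1}$$

and the equation $G=D$ is (1.2). Part (iii) shows that for smooth log-concave $g$ all the protection comes from $M$, since Pitman's estimate has breakdown point $0$. It also shows that any positive Pitman–Yor discount removes the protection.

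The next three remarks concern Doss's prior.

*Known scale.* Let $g$ be standard normal, $\sigma=1$ and $\nu$ flat. The posterior is proportional to $e^{-n(\theta-\bar x)^2/2}M(\theta)$, and $1\ge M\ge M_n(0)=2^{-n+o(n)}$ by Stirling's formula. The posterior mean is therefore within $\sqrt{2\log2}+o(1)$ of $\bar x$, uniformly in the data. Its breakdown point is $0$. Both the factor $M$ and the unknown scale are needed for (1.2).

*Fixed sample size.* Let $g$ be normal and $\nu$ flat, with the scale unknown. Fix $n\ge5$ and send one observation $z$ to infinity. Then $T_n/z$ tends to the mean of the density proportional to

$$\{(n-1)\theta^2+(1-\theta)^2\}^{-(n+2)/2}\big[M_n(0)+\{M_n(1)-M_n(0)\}1_{(0,1)}(\theta)\big].$$

This mean is positive, so the finite-sample breakdown point is $1/n$. Theorem 2 describes the passage between the two notions of breakdown. For $\varepsilon<\varepsilon^*$, the critical size of the outliers is $e^{n\Delta(\varepsilon)/2}$ to first order in the exponent. At ten percent contamination this is about $e^{0.158n}$.

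*Ties.* When there are ties, Doss's posterior forms $L$ from the distinct values only, while $M$ counts multiplicities. In the proof of Lemma 3, at least $(1-\varepsilon_1)n$ original observations remain in $[-A,A]$. Lemma 2 therefore still applies to the distinct values. Hence Theorems 1 and 2 remain true if the contamination is allowed to create ties.

## 5. Efficiency

We no longer assume that the weights have an index. Let $X_1,X_2,\dots$ be i.i.d. with density $g$; other locations and scales reduce to this case by an affine change. We need some smoothness.

ASSUMPTION A3. The function $\rho$ is finite and twice continuously differentiable, and for some $\delta>0$,

$$\int(1+x^2)\Big\{\rho'(x)^2+\sup_{|a|+|\tau-1|\le\delta}|\rho''(\tau x-a)|\Big\}g(x)\,dx<\infty .$$

This holds for the normal, logistic and Student densities, and for $\rho(x)=|x|^q$ with $q\ge2$.

NOTATION.

N5. $I=\int(\rho')^2g$ and $\omega=4g(0)^2/I$. Thus $\omega$ is the efficiency of the sample median. Since $\int|\rho'|g=2g(0)$ and $|\rho'|$ is not constant, $0<\omega<1$.

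N6. The linear approximations to the normalized efficient estimate and to the normalized sample median are

$$Z_n=\frac1{I\sqrt n}\sum_i\rho'(X_i),\qquad Y_n=\frac1{2g(0)\sqrt n}\sum_i\operatorname{sgn}X_i .$$

N7. $M_n$ is extended to $[0,n]$ by linear interpolation of its logarithm, and is $0$ elsewhere.

THEOREM 3. *Assume* A1–A3, *and let $\nu$ be proper or flat. Then $\sqrt n\,T_n$ has a normal limit law if and only if, for some $\kappa\in[0,\infty]$,*

$$M_n(n/2+y\sqrt n)\to e^{-2\kappa y^2}\quad\text{for every }y\ne0.\tag{5.1}$$

*In that case the weights have index $\kappa$, and*

$$\sqrt n\,T_n=(1-\beta)Z_n+\beta Y_n+o_P(1),\qquad\beta=\frac{\kappa\omega}{1+\kappa\omega},\tag{5.2}$$

*where $\beta=1$ if $\kappa=\infty$. The limiting variance is*

$$v=I^{-1}\{1+\beta^2(\omega^{-1}-1)\}.\tag{5.3}$$

For $\kappa=1$, (5.2) makes precise Doss's description of his estimate as a compromise between the mle and the sample median. The implication needed for (1.3) is that asymptotic normality forces the index to exist.

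PROOF. We first record two facts about the parametric posterior. Let $p_n$ be the density of $t=\sqrt n\,\theta$ under the law proportional to $L(\theta)\nu(d\theta)$, and let $\varphi$ be the $N(0,1/I)$ density. Then

$$\int(1+|t|)\,|p_n(t)-\varphi(t-Z_n)|\,dt=o_P(1),\tag{5.4}$$

$$\sup_{|t|\le C}1/p_n(t)=O_P(1)\quad\text{for each }C.\tag{5.5}$$

Statement (5.4) is the Bernstein–von Mises theorem with first moments; see van der Vaart (1998), Theorem 10.1 and the first part of the proof of Theorem 10.8. That result has three hypotheses, all met here.

- The model must be differentiable in quadratic mean with nonsingular information. This follows from A3.
- There must be uniformly consistent tests against the complement of each neighborhood of the true parameter. The Kolmogorov distance provides them.
- The prior must be a probability with a finite first moment and a density that is positive and continuous at the true parameter. The parametric posterior of $(\theta,\sigma)$ given the first five observations has these properties, and we use it as the prior.

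For (5.5), expand $n\log\tau-\sum\rho(\tau X_i-a)$ to second order about $(a,\tau)=(0,1)$. By A3, its oscillation is $O_P(1)$ on any box about that point with sides of order $n^{-1/2}$. Hence the ratio of the largest to the smallest joint posterior density on the box $|\theta|\le Cn^{-1/2}$, $|\sigma-1|\le n^{-1/2}$ is $O_P(1)$. By the Bernstein–von Mises theorem, the posterior mass of this box is bounded away from $0$ in probability. Integrating out $\sigma$ gives (5.5).

Put $m_n(s)=M_n(n/2+\sqrt n\,g(0)s)$. Then

$$\sqrt n\,T_n=\frac{\int t\,m_n(s_n(t))\,p_n(t)\,dt}{\int m_n(s_n(t))\,p_n(t)\,dt},\qquad s_n(t)=\frac{\sqrt n\{F_n(t/\sqrt n)-\frac12\}}{g(0)}.\tag{5.6}$$

Chebyshev's inequality and the monotonicity of $s_n$ show that $s_n(t)=t-Y_n+o_P(1)$, uniformly for bounded $t$.

Each $m_n$ is even and log-concave, with $m_n(0)=1$. By Helly's theorem, every subsequence has a further subsequence along which $m_n$ converges pointwise to an even log-concave function $m$. We claim that along it

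$$\sqrt n\,T_n=Y_n+H(Z_n-Y_n)+o_P(1),\tag{5.7}$$

where $H\equiv0$ if $m$ vanishes off the origin, and otherwise

$$H(u)=\frac{\int s\,\varphi(s-u)m(s)\,ds}{\int\varphi(s-u)m(s)\,ds}.$$

Suppose first that $m$ does not vanish off the origin, so that it is positive near $0$. By monotonicity, $m_n(s_n')\to m(s)$ whenever $s_n'\to s$ and $s\ne0$ is a continuity point of $m$. Since $m_n\le1$ and $(Y_n,Z_n)$ is tight, (5.7) follows from (5.4), (5.6) and dominated convergence.

Suppose next that $m$ vanishes off the origin. Let $w_n$ be the least positive integer with $M_n(\lfloor n/2\rfloor-w_n)\le\frac12$. Then $w_n=o(\sqrt n)$. We have $M>\frac12$ on $w_n$ consecutive spacings of the sample, which lie within $O_P(n^{-1/2})$ of $0$. Their total length is at least $1/g(0)$ times a $\operatorname{Beta}(w_n,n+1-w_n)$ variable. By (5.5), the reciprocal of the denominator in (5.6) is $O_P(\sqrt n/w_n)$.

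Fix $\eta>0$. With probability tending to $1$, $|s_n(t)|\ge\eta/2$ whenever $|t-Y_n|>\eta$. For such $t$, log-concavity gives

$$m_n(s_n(t))\le2^{-c\sqrt n/w_n}=o(w_n/\sqrt n)$$

for some $c>0$. Since $\int(1+|t|)p_n(t)\,dt=O_P(1)$, these $t$ contribute negligibly to (5.6). Thus $\sqrt n\,T_n=Y_n+o_P(1)$, and (5.7) is proved.

The pair $(Z_n,Y_n)$ converges in law to a centered normal pair $(Z,Y)$ with

$$\operatorname{Var}Z=\operatorname{Cov}(Z,Y)=I^{-1},\qquad\operatorname{Var}Y=(\omega I)^{-1}.$$

Hence $U=Z-Y$ is independent of $Z$ and has variance $I^{-1}(\omega^{-1}-1)>0$. By (5.7), the subsequential limit of $\sqrt n\,T_n$ is $Z-f(U)$, where $f(u)=u-H(u)$. If (5.1) holds, direct calculation gives $f(u)=\beta u$. This proves (5.2), (5.3) and asymptotic normality.

Conversely, suppose that $\sqrt n\,T_n$ has a normal limit. Dividing characteristic functions shows that $f(U)$ is normal, possibly degenerate, with a law that does not depend on the subsequence. The function $f$ is odd and continuous. It is also nondecreasing: either $f(u)=u$, or

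$$f=-I^{-1}\{\log(m*\varphi)\}',$$

and a convolution of log-concave functions is log-concave. Comparing quantiles gives $f(u)=\beta u$, with the same $\beta\ge0$ for all subsequences.

If $m$ does not vanish off the origin, then $H'>0$, because $H'/I$ is the variance of a nondegenerate law. Thus $\beta\le1$, with equality exactly when $m$ vanishes off the origin. If $\beta=1$, (5.1) holds with $\kappa=\infty$. If $\beta<1$, integration gives

$$\int e^{Ius}e^{-Is^2/2}m(s)\,ds=Ce^{I(1-\beta)u^2/2}.$$

By the uniqueness of Laplace transforms, $m(s)$ is almost everywhere proportional to $\exp\{-I\beta s^2/(2-2\beta)\}$. Log-concavity and $m(0)=1$ show that it equals this function everywhere. This is (5.1) with $\kappa\omega=\beta/(1-\beta)$.

It remains to deduce the index from (5.1). Take $n=2k$ and $j=\lfloor\sqrt k\rfloor$. When concave functions converge to a differentiable limit, their slopes converge too. Therefore

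$$\sqrt k\,\log\frac{r_{k-j-1}}{r_{k+j}}=\sqrt k\,\log\frac{M_{2k}(k+j)}{M_{2k}(k+j+1)}\to2\kappa .$$

For $\kappa=\infty$ the same conclusion follows by comparison with the average slope on $[k,k+j]$. Also, $\sqrt k\log\{(k+j)/(k-j-1)\}\to2$. So across the block from $k-j-1$ to $k+j$, the decrease in $\log r_l$ divided by the increase in $\log l$ tends to $\kappa$.

Every large integer is the left endpoint of such a block, since $k-\lfloor\sqrt k\rfloor$ increases in steps of $0$ or $1$. For $t>1$, fill $[l,tl]$ with consecutive blocks. The final incomplete block has relative length $o(1)$ and is controlled by the monotonicity of $r$. Summing over the blocks gives $\log(r_l/r_{\lfloor tl\rfloor})\to\kappa\log t$. □

A convenient sufficient condition for (5.1), with $\kappa<\infty$, is

$$r_k=Ck^{-\kappa}\{1+O(1/k)\}.\tag{5.8}$$

To see this, sum $\log(r_j/r_{n-j-1})$ over the $O(\sqrt n)$ relevant indices near $n/2$.

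COROLLARY 1. *Under* A1 *and* A3, *the asymptotic efficiency of Doss's estimate at $g$ is*

$$\frac{(1+\omega)^2}{1+3\omega}\ge\frac89,$$

*and equality holds for some such $g$.*

PROOF. Condition (5.8) holds with $\kappa=1$, and (5.3) gives the formula. The inequality is equivalent to $(3\omega-1)^2\ge0$. For $\rho(x)=|x|^q$ we have $\omega=1/\{\Gamma(1/q)\Gamma(2-1/q)\}$. This exceeds $\frac13$ at $q=2$ and is less than $\frac13$ at $q=4$. □

COROLLARY 2. *Let $g$ be standard normal, let $\nu$ be proper or flat, and let the weights satisfy* A2. *If $\sqrt n\,T_n$ is asymptotically normal at $g$ with variance $v$, then the breakdown point, in the sense of Theorem* 1, *is the unique $\varepsilon^*\in[0,\frac12]$ satisfying* (1.3). *Every point of that curve is attained by such a prior.*

PROOF. By Theorem 3 the weights have an index $\kappa$, and

$$v=1+(\pi/2-1)\beta^2,\qquad\beta=\frac{2\kappa}{\pi+2\kappa}.$$

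If $0<\kappa<\infty$, Theorem 1 and (4.1) give $\kappa=G(\varepsilon^*)/D(\varepsilon^*)$, and substitution yields (1.3). The cases $\kappa=0$ and $\kappa=\infty$ give the endpoints $\varepsilon^*=0$ and $\varepsilon^*=\frac12$. The solution is unique because $G/D$ is strictly increasing.

We must show that every $\kappa$ occurs in (5.1). The parametric model gives $\kappa=0$. For nonrandom positive weights with sum $1$, we have $V_k=k!\,e_k$, where $e_k$ is the $k$th elementary symmetric function of the weights. Newton's inequalities give $ke_k^2\ge(k+1)e_{k-1}e_{k+1}$, which is A2.

For $0<\kappa<\infty$, take $W_j$ proportional to $j^{-1-\kappa}$. Consider independent trials with success probabilities $tW_j/(1+tW_j)$. The probability of exactly $k$ successes is proportional to $t^ke_k$, so $k$ is a mode when $t=t_k=e_k/e_{k+1}$. By Darroch (1964), a mode of the number of successes in finitely many independent trials is within $1$ of the mean. Apply this to finite truncations of the weights and pass to the limit. Comparing the mean with an integral then gives

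$$k+O(1)=\sum_j\frac{t_kW_j}{1+t_kW_j}=Ct_k^{1/(1+\kappa)}+O(1).$$

Since $r_k=(k+1)/t_k$, condition (5.8) follows.

Finally, for $W_j=2^{-j}$, Euler's identity gives $e_k=\prod_{i=1}^k(2^i-1)^{-1}$. Then $r_k=(k+1)/(2^{k+1}-1)$, and (5.1) holds with $\kappa=\infty$. □

Some points of the curve are shown in Table 1.

TABLE 1. *Breakdown point and efficiency for normal $g$.*

| Index $\kappa$ | $0$ | $1/2$ | $1$ (Dirichlet) | $2$ | $\infty$ |
|---|---|---|---|---|---|
| Breakdown point | 0 | 0.189 | 0.243 | 0.294 | 0.500 |
| Efficiency | 1 | 0.968 | 0.920 | 0.848 | 0.637 |

## REFERENCES

DARROCH, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35** 1317–1321.

DESGAGNÉ, A. (2015). Robustness to outliers in location–scale parameter model using log-regularly varying distributions. *Ann. Statist.* **43** 1568–1595.

DIACONIS, P. and FREEDMAN, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

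DOSS, H. (1985a). Bayesian nonparametric estimation of the median; Part I: Computation of the estimates. *Ann. Statist.* **13** 1432–1444.

DOSS, H. (1985b). Bayesian nonparametric estimation of the median; Part II: Asymptotic properties of the estimates. *Ann. Statist.* **13** 1445–1464.

HJORT, N. L. (1996). Bayesian approaches to non- and semiparametric density estimation. In *Bayesian Statistics 5*. Oxford Univ. Press. Also arXiv:2604.20238.

HOOKER, G. and VIDYASHANKAR, A. N. (2014). Bayesian model robustness via disparities. *TEST* **23** 556–584.

HÖSSJER, O. (1992). On the optimality of S-estimators. *Statist. Probab. Lett.* **14** 413–419.

HUBER, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.* **12** 119–126.

MARUSIC, J., AVELLA MEDINA, M. and RUSH, C. (2025). A theoretical framework for M-posteriors: Frequentist guarantees and robustness properties. arXiv:2510.01358.

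PITMAN, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory* 245–267. IMS, Hayward, CA.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
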